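# Symmetric observations that no finite set of local mechanisms explains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the triangle network, a symmetric distribution can have a classical explanation and no symmetric one. We show that on the square lattice the failure is far more severe. We give a translation-invariant distribution of angle-valued outcomes that is produced by classical sources on the edges. No finite set of devices produces it, however they are arranged and for any finite number of rounds of communication between neighbors. This holds in every theory that respects no-signaling and independence and allows devices to be replicated. With $K\ge2$ kinds of devices and $R$ rounds, meeting the local constraint of the distribution up to error $1/n$ requires $R^2\log K$ to be at least of order $\log\log n$, and classical devices attain this order. The same threshold, with $n=q$, governs the exact realization of versions with $q^4$ outcomes. For a version with a fixed finite number of outcomes, we exclude periodic local explanations in all such theories, and finite sets of local devices in classical and quantum theory.

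## I. Introduction

When observations look the same everywhere, it is natural to explain them by a local mechanism that is also the same everywhere. This assumption makes the description of a large system finite. One would like to know whether it can be made without losing any explanation.

William *et al.* [1] showed that it cannot when the causal structure is prescribed. They found a permutation-invariant distribution that is classical in the triangle network, but that identical sources and identical measurements cannot produce in any no-signaling theory. They related this to emergent symmetries, which are present in observations and absent from microscopic models.

Their example leaves two ways out. One is to enlarge the causal structure, since a single source shared by the three parties restores the symmetry. The other is to accept a few different devices, since three kinds of sources and measurements are enough. In an extended system these correspond to increasing the range of the mechanism, and to allowing a finite list of local laws, as in a crystal, a quasicrystal or a disordered alloy.

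In this work we close both at once. We exhibit homogeneous observations on the square lattice that have a nearest-neighbor classical explanation, and for which every local explanation uses infinitely many different devices. For angle-valued outcomes this holds under the theory-independent assumptions used in Ref. [1], and we determine the tradeoff between range, number of devices and error. For a fixed finite number of outcomes it holds in classical and quantum theory.

The closest results in probability are stationary, finitely dependent processes that are not translation-invariant local functions of independent, identically distributed variables [2,3]. Those concern one kind of classical device. Cohomological obstructions have been used to exclude finitely dependent processes on certain subshifts [4], and approximations of group actions by finite ones [5].

Our distributions are randomly gauged versions of a uniform magnetic field, familiar from magnetic translations [6] and fully frustrated spin systems [7]. The counting argument that keeps such a field off a torus of the wrong area is standard, and is also used in distributed computing [8]. It does not settle our question, because finitely many tiles can force an aperiodic arrangement that fits on no torus [9].

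Our main tool is therefore an inflation argument [10,11] on surfaces of higher genus. Gluing tiles into such surfaces is an idea of Chazottes, Gambaudo and Gautero [12]. The surfaces have conical points, where the observations say nothing about what the devices do. The new step is to show that independence forces each conical point to carry a definite charge, and that twice this charge vanishes.

## II. Observations versus realizations

### Local realizations

We place a *device* at every site of $\mathbb Z^2$. Devices start independently and operate for $R\ge1$ rounds. In each round a device processes what it holds and exchanges physical systems with its four neighbors. At the end it announces an outcome. We call this an *arrangement of depth $R$*, and a *realization* of the resulting distribution.

Systems can be forwarded, so this covers every network whose sources have bounded range. It also covers a bounded number of layers of intermediate nodes or direct influences of bounded range.

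Two sites are of the same *kind* if they hold copies of the same device. Symmetric realizations have one kind, and periodic ones have finitely many.

A *wiring* is a set of copies of devices in which east ports are matched to west ports and north ports to south ports. We only join kinds that are joined in the same direction somewhere in the original arrangement. For a set of sites $S$, let $B(S)$ be the subgraph induced by the sites within $R$ steps of $S$, labeled by kinds and directions. By a *theory* we mean any framework with the following properties [11,13,14].

- **Replication.** Every finite wiring produces a probability distribution of outcomes.
- **No-signaling.** The distribution on $S$ depends only on $B(S)$, in the plane and in all wirings.
- **Independence.** If $B(S)$ and $B(S')$ are disjoint, the outcomes on $S$ and $S'$ are independent.

### The distributions

Let $G$ be the circle $\mathbb R/\mathbb Z$ or one of its finite subgroups. Let $\alpha\in G$ have order $q$, with $q=\infty$ if $\alpha$ is irrational. Each site $v$ announces four elements $a_{v\to w}\in G$, one for each neighbor $w$. Define

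$$Y_{vw}=a_{v\to w}-a_{w\to v},\qquad \Phi_p=\sum_{vw\in\partial p}Y_{vw},\tag{1}$$

where the sum runs counterclockwise around the plaquette (unit square) $p$. We call $\Phi_p$ the *flux*.

Take independent uniform elements of $G$: a variable $U_{vw}$ shared along each edge, and a private variable $\varphi_v$ at each site. For $w$ east or north of $v$, set

$$a_{v\to w}=U_{vw}+\varphi_v+A_{vw},\qquad a_{w\to v}=U_{vw}+\varphi_w.\tag{2}$$

Here $A=0$ on horizontal edges, and $A=\alpha x$ on the vertical edges of column $x$. This is a classical realization of depth one. We call its distribution $P_\alpha$. It satisfies $\Phi_p=\alpha$ for every $p$.

Although the devices depend on $x$, the distribution $P_\alpha$ is translation invariant. Indeed, one of the two outcomes on each edge is uniform and independent of $Y$, while $Y_{vw}=A_{vw}+\varphi_v-\varphi_w$. Two fields $A$ with equal fluxes on a rectangle differ there by a gradient, which can be absorbed in $\varphi$. So the distribution on a rectangle depends only on the fluxes inside it.

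For any arrangement with outcomes in $G^4$, we define the *error*

$$\varepsilon=\liminf_{N\to\infty}\frac1{4N^2}\sum_{p\subset[-N,N]^2}\Pr[\Phi_p\ne\alpha].\tag{3}$$

A realization of $P_\alpha$ has $\varepsilon=0$.

Finally, take $G=\mathbb R/\mathbb Z$ and replace every outcome $a$ by $\lfloor8a\rfloor\in\mathbb Z_8$. This gives a translation-invariant distribution $\widehat P_\alpha$ with $8^4$ outcomes per site, which also has a classical realization of depth one.

### Results

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all integers $K\ge2$, $R\ge1$ and $n\ge16$.*

*(a) Let $q\ge n$. In any theory, an arrangement of depth $R$ with at most $K$ kinds and error $\varepsilon\le1/n$ satisfies*
$$R^2\log K\ge c\log\log n.$$

*(b) If $R^2\log K\ge C\log\log n$, there is a classical arrangement of depth $R$ with at most $K$ kinds and error at most $1/n$. If $q\le n$, it can be chosen to realize $P_\alpha$ exactly.*

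*In particular, for irrational $\alpha$, no theory realizes $P_\alpha$ with finitely many kinds at any finite depth.*

For $G\cong\mathbb Z_q$ with $q\ge16$, the threshold for an exact realization is thus $R^2\log K\asymp\log\log q$.

**Theorem 2.** *(a) Let $\Lambda\subset\mathbb Z^2$ be a subgroup of finite index. Then $\widehat P_\alpha$ has a $\Lambda$-periodic realization of finite depth, in some theory, if and only if $[\mathbb Z^2:\Lambda]\,\alpha=0$ in $\mathbb R/\mathbb Z$.*

*(b) For irrational $\alpha$, the distribution $\widehat P_\alpha$ has no classical or quantum realization of finite depth with finitely many kinds. No bound on the dimension is assumed.*

The last result determines the price of using a single kind.

**Theorem 3.** *(a) If $\alpha\ne0$, an arrangement of depth $R$ with one kind has $\varepsilon\ge(2R+4)^{-2}$ in any theory.*

*(b) Let $P$ be a translation-invariant distribution on $\mathbb Z^2$, with outcomes in a standard Borel space, under which sets at maximum-norm distance greater than $k$ are independent. For every integer $m\ge1$ there is a classical arrangement with one kind and depth $6(m+k)$ whose total variation distance from $P$, on every square of $(2r+1)^2$ sites, is at most $16(r+k)^2/m^2$.*

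## III. Proof for periodic realizations

We begin with the tori, which play the role of the polygons of Ref. [1].

*Proof of Theorem 3(a).* The numbers $(2R+3)^2$ and $(2R+4)^2$ are coprime. So $N^2\alpha\ne0$ for some $N\in\{2R+3,2R+4\}$. Wire copies of the device into an $N\times N$ torus. The fluxes sum to zero, since each edge is traversed once in each direction. Hence at least one flux differs from $\alpha$ in every run. By no-signaling, each does so with probability $\varepsilon$, and therefore $N^2\varepsilon\ge1$. ∎

For $\widehat P_\alpha$ the flux is no longer observed exactly, and we use a variance instead. Represent $\alpha$ in $[0,1)$ and put $\beta=8\alpha$. Apply Eq. (1) to the rounded outcomes, and let $F_p$ be the integer in $(\beta-4,\beta+4]$ congruent to the result modulo 8. This is the usual way of defining a topological charge on a lattice [15].

In the model (2), let $u_{v\to w}$ be the fractional part of $8a_{v\to w}$, and let $J_{vw}=u_{w\to v}-u_{v\to w}\in(-1,1)$. Then

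$$F_p=\beta+\sum_{vw\in\partial p}J_{vw},$$

because both sides agree modulo 8 and lie in $(\beta-4,\beta+4]$.

The four unrounded outcomes on any two distinct edges are independent and uniform. So the $J$'s of distinct edges are uncorrelated, with mean zero and variance $1/6$. For every finitely supported real function $g$ of the plaquettes, it follows that

$$\mathbb EF_p=\beta,\qquad \operatorname{Var}\Big(\sum_pg_pF_p\Big)=\frac16\sum_{p\sim p'}(g_p-g_{p'})^2,\tag{4}$$

where the last sum is over unordered pairs of plaquettes that share an edge. A similar suppression of charge fluctuations is known for zeros of Gaussian Weyl–Heisenberg functions [16].

*Proof of Theorem 2(a).* Wire the devices of a $\Lambda$-periodic realization on the torus $X=\mathbb Z^2/j\Lambda$, with $j$ large. Any two plaquettes either have disjoint neighborhoods or have a joint neighborhood copied from the plane. So Eq. (4) also holds on $X$.

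Taking $g=1$ gives $\sum_pF_p=\beta|X|$ almost surely. This sum is a multiple of 8, because the edge terms cancel modulo 8. Therefore $j^2[\mathbb Z^2:\Lambda]\,\alpha$ is an integer. Two consecutive values of $j$ give the stated condition.

Conversely, the condition says that the constant flux $\alpha$ sums to zero on $\mathbb Z^2/\Lambda$. One can then solve for a field $A$ with this flux along a spanning tree of the dual graph. Its periodic extension, inserted in Eq. (2), realizes $\widehat P_\alpha$ after rounding. ∎

## IV. Systematic approach: inflation on branched surfaces

Now fix an arbitrary arrangement of depth $R$ with at most $K$ kinds.

### Gluing

Set $L=100R$ and cut the plane into blocks of $L\times L$ sites. The *type* of a block is the pattern of kinds on the $3L\times3L$ square centered on it. There are at most $T=K^{9L^2}$ types.

For a type $t$, let $E(t)$ and $W(t)$ be its eastern and western two thirds, which are $2L\times3L$ patterns. Define $N(t)$ and $S(t)$ likewise. If a block of type $t'$ lies directly east of one of type $t$, then $E(t)=W(t')$, and similarly in the vertical direction.

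Associate a basis vector $e_w$ with each such pattern $w$, and let $M$ be the matrix with columns

$$M_t=e_{E(t)}-e_{W(t)}+e_{N(t)}-e_{S(t)}.\tag{5}$$

Suppose that $Mx=0$ for a nonzero vector $x$ of nonnegative integers. Take $x_t$ copies of the central block of each type $t$. The equation allows us to pair all eastern sides with western sides so that $E(t)=W(t')$, and all northern sides with southern sides in the same way. The result is a finite wiring $X$ with $|X|=L^2\sum_tx_t$ sites.

The *faces* of $X$ are the closed walks obtained by repeating the steps east, north, west, south. A face with $4k$ edges has *order* $k$. Faces of order one are plaquettes, and we call the others *cones*. Cones occur only at corners of blocks. Each site starts exactly one such group of four steps, and each edge is traversed once in each direction. So, for any outcomes,

$$\sum_f\operatorname{ord}(f)=|X|,\qquad\sum_f\Phi_f=0.\tag{6}$$

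A corner face of order $k$ passes through $4k$ block corners. Consecutive blocks have types that agree on the $2L\times2L$ square centered at the corner, so all of them agree there. The $4k$ adjoining quarter blocks therefore form the connected $k$-sheeted cover of one labeled $L\times L$ square, branched over its central plaquette. We call this cover the *star* of the corner. The stars partition the sites of $X$.

### Moving the cones

Consider the star of a cone of order $k$. Number its sheets so that a wire changes sheet only when it crosses the vertical half-line above the center, where it passes from sheet $i$ to sheet $i+1$ modulo $k$.

We obtain three *variants* of $X$ by keeping this change of sheet only at heights in

$$[20R,\infty),\qquad[40R,\infty),\qquad\text{or}\qquad[0,20R]\cup[40R,\infty).\tag{7}$$

The other wires crossing the half-line are reconnected within their sheets. Nothing changes outside the star. The original cone is replaced, respectively, by a cone at height $20R$, a cone at height $40R$, or three cones at heights $0$, $20R$ and $40R$. All have order $k$.

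To measure distances, fill each face of order $k$ with a $k$-sheeted unit square branched at its center, and use the path metric of the maximum norm. Distances to a face are measured to its center. Both $X$ and its variants have two properties.

**(G1)** The points within distance $9R$ of a cone of order $k$ form the connected $k$-sheeted cover of a labeled square, branched over its center. We call this the *collar* of the cone. Distinct collars are disjoint.

**(G2)** If a point is farther than $r\le9R$ from every cone, the points within distance $r$ of it form a labeled square that occurs in one of the types used.

For (G1), note that each collar lies inside its star and that cones in one star are at least $20R$ apart. For (G2), straight segments of length at most $r$ from the point meet no cone, so they sweep out a square. This square does not overlap itself, because coordinates modulo $L$ are well defined on the surface and $2r<L$. Its labels come from the $2L\times2L$ pattern of a nearest corner.

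**Lemma 4.** *Let $\lambda\in\mathbb R/\mathbb Z$. Suppose that each cone $c$ of $X$ and of its variants has a charge $\gamma(c)\in\mathbb R/\mathbb Z$ that depends only on its labeled collar. Suppose also that*
$$\sum_c\gamma(c)=-\lambda|X|\tag{8}$$
*on $X$ and on every variant. Then $2\lambda|X|=0$.*

*Proof.* Fix a cone of $X$. A labeled square has only one connected $k$-sheeted cover branched over its center, up to isomorphism. Hence the cones at heights $0$, $20R$ and $40R$ have charges $\gamma_0,\gamma_1,\gamma_2$ that do not depend on the variant. The other collars and the number of sites are unchanged. Comparing Eq. (8) on the four wirings gives

$$\gamma_0=\gamma_1=\gamma_2=\gamma_0+\gamma_1+\gamma_2.$$

Thus $2\gamma_0=0$. This holds for every cone of $X$, and doubling Eq. (8) finishes the proof. ∎

### The charge of a cone

The *hole* of a cone is the set of faces within distance $R$ of it, including the cone itself. By (G2), a plaquette outside the holes has a neighborhood copied from the plane. Inside a hole we have no such information, and we use independence instead.

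Call a type *$\delta$-good* if $\Pr[\Phi_p\ne\alpha]\le\delta$ for every plaquette $p$ whose centered square of radius $R+\frac12$ lies inside the type. By no-signaling, this is a property of the pattern.

**Lemma 5.** *If $X$ is glued from $\delta$-good types and $\delta|X|\le1/10$, then $2\alpha|X|=0$.*

*Proof.* Work on $X$ or on any variant. For each cone $c$, let

$$Z_c=\sum_{f\in\operatorname{hole}(c)}\big(\Phi_f-\alpha\operatorname{ord}(f)\big).$$

The sites that enter $Z_c$ have their neighborhood inside the collar of $c$. So the $Z_c$ are mutually independent, and the distribution of each depends only on its collar.

With probability at least $9/10$, all plaquettes outside the holes have flux $\alpha$. In that event, Eq. (6) gives $\sum_cZ_c=-\alpha|X|$.

Conditioning on the remaining summands shows that every partial sum of the $Z_c$ also takes some value with probability at least $9/10$. Call this value its mode. Modes of disjoint partial sums add, because the sum of the two modes is attained with probability at least $0.81>1/2$.

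Define $\gamma(c)$ as the mode of $Z_c$. It depends only on the collar and satisfies Eq. (8) with $\lambda=\alpha$. Lemma 4 now applies. ∎

## V. Certificates of incompatibility

It remains to find a surface of controlled size, or a certificate that none exists. Put $H=T2^T$.

**Lemma 6.** *For any set $\mathcal T$ of types occurring in the arrangement, at least one of the following holds.*

*(i) There is a surface $X$ glued from types in $\mathcal T$ with $|X|\le L^2H$.*

*(ii) The blocks whose type is not in $\mathcal T$ have lower density at least $1/(5H)$.*

*Proof.* If $\mathcal T$ is empty, (ii) holds. Otherwise restrict $M$ to the columns in $\mathcal T$. Each has Euclidean norm at most 2, so by Hadamard's inequality every minor of size $s$ has absolute value at most $2^s$.

By Farkas' lemma [17], either $Mx=0$ has a nonzero nonnegative solution, or some vector $y$ satisfies

$$y_{E(t)}-y_{W(t)}+y_{N(t)}-y_{S(t)}\ge1\qquad\text{for all }t\in\mathcal T.\tag{9}$$

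In the first case, take a solution of minimal support. The columns in its support have a one-dimensional kernel. By Cramer's rule, the solution can be scaled to have integer entries at most $2^T$. This gives (i).

In the second case, a minimal face of the polyhedron (9) is an affine subspace defined by $s\le T$ linearly independent equalities among these constraints [17]. Choose a nonsingular $s\times s$ subsystem and set the other coordinates of $y$ to zero. Cramer's rule gives a solution of Eq. (9) with $|y_w|\le H$ for every pattern $w$.

Sum the left-hand side of Eq. (9) over all blocks of an $m\times m$ square of blocks in the plane. The sum telescopes, so it is at most $4mH$. A block with type in $\mathcal T$ contributes at least 1, and any other block at least $-4H$. The fraction $b$ of the latter therefore obeys

$$1-(4H+1)b\le4H/m.$$

Letting $m\to\infty$ gives (ii). ∎

*Proof of Theorem 1(a).* Apply Lemma 6 to the $\delta$-good types, with $\delta=1/(10L^2H)$.

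In case (i), Lemma 5 shows that $q$ is finite and divides $2|X|$. So $q\le2L^2H$.

In case (ii), every block that is not good has in its $3L\times3L$ square a plaquette with $\Pr[\Phi_p\ne\alpha]>\delta$. A plaquette lies in at most nine such squares. So $\varepsilon\ge\delta/(45L^2H)$.

We have proved the Bell-like inequality

$$\varepsilon\ge\frac1{450L^4H^2}\qquad\text{whenever }q>2L^2H.\tag{10}$$

If $q\ge n$ and $\varepsilon\le1/n$, it follows that $n\le450L^4H^2$. Since $L=100R$, $H=T2^T$ and $T=K^{9L^2}$ with $K\ge2$, this gives $\log\log n=O(R^2\log K)$. ∎

The bound (10) is uniform over arrangements. By Fatou's lemma it also holds when the arrangement is random, with arbitrary correlations between sites. For irrational $\alpha$, therefore, even a global classical common cause does not help if its role is to select one of finitely many devices at each site.

Theorem 1(b) is proved in Appendix A. Theorem 2(b) follows from Lemmas 4 and 6 with a geometric phase as the charge, as shown in Appendix B. Theorem 3(b) is proved in Appendix C.

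## VI. Discussion

Homogeneous observations with a local classical origin need not be explained by any finite list of local mechanisms. Restricting a search to symmetric or periodic models, or to finitely many kinds of devices, can thus discard every exact local explanation. Enlarging the range does not repair this, and for $P_\alpha$ with irrational $\alpha$ neither does changing the physical theory.

The results also quantify the loss. For irrational $\alpha$, the smallest error with identical devices is of order $R^{-2}$. With $K\ge2$ kinds, once $R^2\log K$ is large, it is $\exp(-K^{\Theta(R^2)})$. Classical devices attain both scalings. Moreover, by Theorem 3(b), symmetric classical models approximate the statistics of any fixed window to order $R^{-2}$, for all homogeneous observations with a local origin.

Two questions remain open. For $\widehat P_\alpha$ we have not excluded an aperiodic arrangement of finitely many post-quantum devices, because the proof in Appendix B uses purification. Also, our obstruction needs plaquettes, so it says nothing about chains.

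## Appendix A: Classical realizations with few kinds

We prove Theorem 1(b). If $q\le n$, first replace $n$ by a multiple of $q$ in $[n,2n]$, which only affects the constant $C$.

An integer flow between adjacent plaquettes defines a field $A$, equal to $\alpha$ times the flow across each edge. The flux through a plaquette is then $\alpha$ times its net outflow. We want net outflow 1 almost everywhere, using few distinct values.

*A hierarchical flow.* We use an H-tree layout on a square grid of cells. Let $2^{J-1}<n\le2^J$, and divide $\{1,\dots,2^J\}^2$ into dyadic squares of side $2^j$, for $0\le j\le J$. The *hub* of a square of side 1 is its only cell. For $j\ge1$, the hub is the cell of the square whose two coordinates are odd multiples of $2^{j-1}$.

For each square with $j<J$, send from its hub to the hub of its parent as many units as the square has cells in $\{1,\dots,n\}^2$. Route them first horizontally and then vertically. Each load is a product of two numbers from $\{0,2^j,n\bmod2^j\}$, so there are $O(J)$ different loads.

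A horizontal leg at level $j\ge1$ uses a row whose index is an odd multiple of $2^{j-1}$. A vertical leg at level $j\ge0$ uses a column whose index is an odd multiple of $2^j$. Each path stays inside the parent square. Thus an edge is used at no more than two levels, and by at most four paths per level.

Now add all translates of this flow by $n\mathbb Z^2$. Each edge meets at most four translates, so the resulting flow takes at most $(\log n)^{C_0}$ values, for an absolute constant $C_0$. Its net outflow is 1 at every cell, except at one cell per period, where it is $1-n^2$.

*Small depth.* If $R<16$, take the cells to be plaquettes and use Eq. (2). The kind of a site is the pair of values of $A$ on its east and north edges. There are at most $(\log n)^{2C_0}$ kinds, which is at most $K$ if $C$ is large.

*Larger depth.* If $R\ge16$, put $\ell=2\lfloor R/8\rfloor$ and replace each cell by an $\ell\times\ell$ block of plaquettes. Inside each block, carry one unit from every plaquette to the lower left one along fixed routes. Between the lower left plaquettes of adjacent blocks, send $\ell^2$ times the previous flow in a straight line. The net outflow is 1 everywhere, except at one plaquette per period, where it is $1-\ell^2n^2$.

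We store this flow in site labels from $\{0,\dots,K-1\}$. In each block, give label 1 to the positions $(0,0)$ and $(1,0)$. Use the positions $(2i,2j)$ with $1\le i,j<\ell/2$ as digits, and give label 0 to the rest.

The only horizontally adjacent nonzero labels mark the corners of the blocks. There are $(\ell/2-1)^2\ge(R/24)^2$ digits per block. If $C$ is large, they suffice to record the flows from the block to its eastern and northern neighbors.

The device with a given label announces that label and forwards the labels it receives. After $4\ell\le R$ rounds it knows its position in its block, and the digits of that block and the adjacent ones. These determine $A$ on its edges, and it produces its outcome by Eq. (2). There are at most $K$ kinds.

In both cases the exceptional plaquettes have density at most $1/n^2$, so $\varepsilon\le1/n$. If $q$ divides $n$, they too have flux $\alpha$, and the distribution is exactly $P_\alpha$. ∎

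## Appendix B: Finitely many outcomes and quantum devices

We prove Theorem 2(b). Suppose that $\widehat P_\alpha$ has a classical or quantum realization of depth $R$ with finitely many kinds.

Each kind then has a Hilbert space and a unit vector with the following property. In any wiring, the outcomes are given by commuting projective measurements on the product vector $\Omega=\bigotimes_v\Omega_v$. The measurement of $v$ acts only on $B(\{v\})$ and is determined by that labeled graph.

For quantum devices, this follows by dilating all operations and pulling the final measurements back through the $R$ rounds. For classical devices, take $L^2$ of each local random seed, the constant function 1, and multiplication operators.

The $F_p$ are now commuting bounded self-adjoint operators with integer spectrum. Each acts on sites within distance $R+\frac12$ of the center of $p$.

*Step 1: the plane.* For a site $s$, let $D(s)$ be the set of plaquettes within distance $R+\frac12$ of $s$. We claim that for every real $\theta$,

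$$\exp\Big(i\theta\sum_{p\in D(s)}F_p\Big)\Omega\quad\text{has reduced state }|\Omega_s\rangle\langle\Omega_s|\text{ on }s.\tag{B1}$$

We use the logarithmic cutoff familiar from rigidity of point processes [18]. Let $g_p=1$ for $|p|\le m$ and $g_p=0$ for $|p|\ge m^2$, with $g_p=2-\log|p|/\log m$ in between. Put $V_m=\sum_pg_p(F_p-\beta)$. By Eq. (4), $\|V_m\Omega\|^2=O(1/\log m)$. Hence

$$\|e^{i\theta V_m}\Omega-\Omega\|\le|\theta|\,\|V_m\Omega\|\longrightarrow0.$$

For large $m$ we have $g=1$ on $D(s)$. The remaining factors of $e^{i\theta V_m}$ commute with those from $D(s)$ and do not act on $s$. So $e^{i\theta V_m}\Omega$ has the same reduced state on $s$ as the vector in (B1). Letting $m\to\infty$ proves the claim.

*Step 2: a surface.* Apply Lemma 6 to all occurring types. Alternative (ii) is impossible, so we obtain a surface $X$. On $X$ or any variant, set

$$Q=\sum_{p\text{ outside the holes}}(F_p-\beta),\qquad\Psi(\theta)=e^{i\theta Q}\Omega.$$

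By (G2) and Eq. (4), $\langle\Omega|Q|\Omega\rangle=0$.

Let $N_c$ be the set of sites within distance $2R+1$ of the cone $c$. For a site $s$ outside all the $N_c$, no plaquette of $D(s)$ is in a hole, and the square of radius $2R+1$ around $s$ is copied from the plane. By (B1), $s$ remains in the pure state $\Omega_s$. Consequently the state on $\bigcup_cN_c$ is pure.

If $O$ acts on $N_c$, then $e^{-i\theta Q}Oe^{i\theta Q}$ involves only those $F_p$ that act on $N_c$. It is therefore supported within distance $4R+2$ of $c$, inside the collar. The collars are disjoint and $\Omega$ is a product, so the state on $\bigcup_cN_c$ is a product $\bigotimes_c\rho_c(\theta)$.

Each $\rho_c(\theta)$ is thus a rank-one projection. It is smooth in $\theta$ and determined by the collar. At $\theta=0$ and $\theta=2\pi$ it projects onto $\Omega_{N_c}$.

*Step 3: the charges.* Define $\chi_c(\theta)$ by parallel transport [19]:

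$$\chi_c'=[\rho_c',\rho_c]\,\chi_c,\qquad\chi_c(0)=\Omega_{N_c}.$$

This is a unit vector in the range of $\rho_c(\theta)$, and $\langle\chi_c|\chi_c'\rangle=0$. In particular $\chi_c(2\pi)=e^{2\pi i\eta_c}\Omega_{N_c}$, where $\eta_c\in\mathbb R/\mathbb Z$ depends only on the collar.

The vector $\Psi(\theta)$ equals the product of the $\chi_c(\theta)$ and the remaining $\Omega_s$, up to a smooth phase. That phase is constantly 1, because $\langle\Psi|\Psi'\rangle=i\langle\Omega|Q|\Omega\rangle=0$.

The number of plaquettes outside the holes is

$$\nu=|X|-(2R+1)^2\sum_c\operatorname{ord}(c).$$

Since the $F_p$ have integer spectrum, $\Psi(2\pi)=e^{-2\pi i\beta\nu}\Omega$. Therefore $\sum_c\eta_c=-\beta\nu$ modulo 1.

The charges $\gamma(c)=\eta_c-\beta(2R+1)^2\operatorname{ord}(c)$ thus satisfy Eq. (8) with $\lambda=\beta$. By Lemma 4, $16\alpha|X|$ is an integer, so $\alpha$ is rational. ∎

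## Appendix C: Approximation by identical devices

We prove Theorem 3(b), using a random partition in the style of Ref. [20]. Distances are in the maximum norm.

Each site draws an independent uniform priority in $[0,1]$. Let $z(v)$ be the site of highest priority within distance $m$ of $v$, and put $\mathcal Z(v)=\{z(u):|u-v|\le k\}$. Define *cores* and, for $i\ne j$, *walls* by

$$C_i=\{v:\mathcal Z(v)=\{i\}\},\qquad W_{ij}=\{v:\mathcal Z(v)=\{i,j\}\}.$$

Distinct cores are farther apart than $k$, so they are independent under $P$.

Sample each core $C_i$ from its marginal under $P$, using fresh randomness held at $i$. Then sample each wall $W_{ij}$ from $P$ conditioned on the values in $C_i\cup C_j$, using fresh randomness held at the lexicographically smaller of $i$ and $j$. All other sites output a fixed value. Given the priorities, every set $C_i\cup C_j\cup W_{ij}$ has exactly the distribution prescribed by $P$.

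This rule is translation invariant, and each outcome depends only on randomness within distance $3(m+k)$. So identical devices implement it in $6(m+k)$ rounds.

Put $s=r+k$, and assume $s\le m$, as otherwise the bound is trivial. A square of radius $r$ has the correct distribution unless $z$ takes at least three values on the concentric square of radius $s$.

Let $B^-$ and $B^+$ be the concentric squares of radii $m-s$ and $m+s$. Each of those values of $z$ lies in $B^+$ and has priority at least that of every site of $B^-$. At most one of them can lie in $B^-$. So if there are three, the two highest priorities of $B^+$ both lie outside $B^-$. This has probability at most

$$\left(\frac{|B^+\setminus B^-|}{|B^+|}\right)^2\le\left(\frac{4s}{m}\right)^2.\qquad∎$$
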